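# When Does Fairness Calibration Compose in Multi-Class Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model may be made fair more than once: it is trained under a loose fairness constraint, and its scores are later post-processed to meet a tighter one. We study two questions about this practice for multi-class, attribute-blind demographic parity: (i) *for which measures of disparity does staged calibration stay on the optimal accuracy-fairness frontier*, and (ii) *how much is lost when it does not?*

We answer the first question among all norms. With three or more groups, no norm has this property. With two groups, exactly three infinite families and two exceptional norms do. The usual maximum gap composes only up to four classes.

For the second question, we measure loss in units of the accuracy that the final tolerance buys over exact parity. For two groups and the maximum gap, the worst two-stage loss is exactly 1 with five classes and 2 with six or more. With $T\ge2$ stages and unrestricted class count, it is $2^{T-1}$. Finally, we give a second stage that uses no labels, always loses less than $2/3$, and has a minimax-optimal guarantee.

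## 1. Introduction

Group-fairness constraints can be imposed during training (*in-processing*) or afterwards (*post-processing*). For demographic parity (DP), post-processing needs only the model's scores and unlabeled data (Denis et al., 2024; Xian et al., 2023). It can therefore be performed by someone who did not train the model and who has a stricter tolerance than its supplier.

Zhang et al. (2026) place both phases in one multi-class framework, OptFair. Each phase subtracts a correction from the class probabilities, and each separately attains the optimal frontier. Their ablation study runs the phases in sequence and finds that the combination generally brings no further improvement. This suggests a question that arises even with unlimited data: *is optimal post-processing of an optimally debiased model still optimal?*

Existing guarantees do not settle this. They treat the input score as an estimate of the class probabilities, whereas a debiased score is deliberately different. With two classes and two groups there is only one direction in which to correct, so corrections simply accumulate. With more classes, the second stage can reverse a disparity that the first stage had good reason to keep.

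Our contributions are as follows.

- We classify all norms on DP disparities for which staging is lossless. For every other norm, no label-free second stage is always optimal.
- For two groups and the maximum gap, we compute the worst two-stage loss for every number of classes and every ratio of tolerances. With six classes, staging can be less accurate than random guessing.
- We show that each further stage can double the loss, and cannot do more.
- We give a minimax-optimal label-free second stage, which mixes three standard post-processed classifiers.

## 2. Related Work

**Optimal fair classifiers.** Single-stage multi-class solutions are characterized by Denis et al. (2024), Xian et al. (2023), and Xian and Zhao (2024). Chzhen et al. (2025) and Zhang et al. (2026) use entropic regularization, and Alghamdi et al. (2022) use information projection. With two classes and two groups, the frontier is traced by one monotone parameter (Menon and Williamson, 2018; Zeng et al., 2024), which yields the binary case of our classification. Nachum and Jiang (2019) study whether individual binary predictions are monotone in the tolerance.

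**Combining interventions.** Zhang et al. (2026) and Souligne et al. (2026) evaluate stacked interventions empirically. Cruz and Hardt (2024) undo an intervention by refitting thresholds on labeled data. Dwork and Ilvento (2019) ask whether systems assembled from fair components remain fair. In our setting the output is always fair, and the issue is its accuracy.

**Iterated projections.** Information projections onto nested linear families compose (Csiszár, 1975). For quadratic objectives, solution paths are monotone under the positive cone condition (Efron et al., 2004) or under diagonal dominance (Tibshirani and Taylor, 2011; Burger et al., 2016). Our sufficiency proof adapts the diagonal-dominance argument. Those works fix the objective, whereas we classify the norms that work for every objective arising from a classification problem.

## 3. Preliminaries

**Notation.** Let $\Delta_m$ be the probability simplex, $\mathbf e_i$ a standard basis vector, and $\mathbf 1_S$ an indicator vector. Write $d(S)=\sum_{y\in S}d_y$ and $\mathbb R^m_0=\{d:d([m])=0\}$. Vectors used as linear functionals on $\mathbb R^m_0$ are taken modulo constants.

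**Disparity.** Fix $m\ge2$ classes, a finite set $\mathcal A$ of at least two groups, and weights $\omega_a=\mathbb P(A=a)>0$. Set
$$\eta_y(x)=\mathbb P(Y=y\mid X=x),\qquad \sigma_a(x)=\frac{\mathbb P(A=a\mid X=x)}{\omega_a}-1 .$$
Then $\sigma(x)$ lies in $\Sigma=\{u:\sum_a\omega_au_a=0\}$. A randomized classifier $h:\mathcal X\to\Delta_m$ has disparity
$$D(h)=\mathbb E[h(X)\sigma(X)^\top],$$
with entries $\mathbb P(\widehat Y=y\mid A=a)-\mathbb P(\widehat Y=y)$. It belongs to the space $\mathcal V$ of matrices with columns in $\mathbb R^m_0$ and rows in $\Sigma$.

A *fairness measure* is a norm $N$ on $\mathcal V$, with unit ball $C$ and dual norm $N^*$ under the Frobenius inner product. The *maximum gap* $\|\cdot\|_\infty$ is the DP measure of Zhang et al. (2026). We call $\nu$ *aligned* with $d$ if $\langle\nu,d\rangle=N^*(\nu)N(d)$.

With two groups, $\Sigma$ is a line. We then replace $\sigma$ by the scalar $\sigma_1-\sigma_2$ and identify $\mathcal V$ with $\mathbb R^m_0$. Thus $D(h)$ is the difference between the groups' prediction laws. This changes the maximum gap only by a constant factor.

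**Calibration.** For a score $s:\mathcal X\to\mathbb R^m$ and a temperature $\tau\ge0$, define
$$J_s(h)=\mathbb E\Big[\langle s,h\rangle-\tau\sum_yh_y\log h_y\Big],\qquad V_s(\xi)=\max_{N(D(h))\le\xi}J_s(h).$$
The maximum exists by weak compactness and concavity. At $\tau=0$, $J_\eta$ is accuracy and $V=V_\eta$ is the optimal frontier. All scores below have the form $\beta^\lambda=\eta-\lambda\sigma$ with $\lambda\in\mathcal V$, and
$$J_{s-\mu\sigma}(h)=J_s(h)-\langle\mu,D(h)\rangle. \tag{1}$$

**Assumption 3.1.** Either $\tau>0$, or $\tau=0$ and, for every $\lambda$, the vector $\beta^\lambda(X)$ almost surely has a unique largest entry.

Under this assumption $J_s$ has an almost surely unique unconstrained maximizer $h_s$, namely $\operatorname{softmax}(s/\tau)$ or the argmax rule. An *instance* is a distribution and a temperature satisfying the assumption. The next lemma is the standard duality statement (cf. Zhang et al., 2026, Theorems 4.2 and 4.3).

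**Lemma 3.2.** *For every $\xi>0$ there is $\mu\in\mathcal V$ such that $h=h_{s-\mu\sigma}$ satisfies*
$$N(D(h))\le\xi,\qquad\langle\mu,D(h)\rangle=\xi N^*(\mu). \tag{2}$$
*For any such $\mu$, called a multiplier for $(s,\xi)$, the classifier $h$ uniquely attains $V_s(\xi)$.*

**Staged calibration.** Fix $\xi_1>\dots>\xi_T>0$ and let $s^0=\eta$. Stage $t$ finds a multiplier $\mu^t$ for $(s^{t-1},\xi_t)$ and releases $s^t$, where
$$s^t=s^{t-1}-\mu^t\sigma,\qquad h^t=h_{s^t},\qquad d^t=D(h^t).$$

For $T=2$ and $\tau=0$, this is a population version of OptFair's in-then-post pipeline. The minimizer of its calibrated loss outputs probabilities proportional to $\beta^\lambda+\kappa\mathbf 1$, for a constant $\kappa$. Centering the multipliers so that $\lambda\in\mathcal V$ changes no classifier. It makes that output $(\beta^\lambda+\kappa\mathbf 1)/(1+m\kappa)$, which leads to the same second stage as $\beta^\lambda$. For $\tau>0$, each stage is the Kullback–Leibler projection of the previous classifier onto the new constraint set.

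A *label-free second stage* is any rule, possibly randomized, that receives $s^1$, the law of $(X,A)$, and $N,\tau,\xi_1,\xi_2$, and returns a $\xi_2$-feasible classifier.

**Regret.** By (1), $V_s(0)=V(0)$. Write $G_s(\xi)=V_s(\xi)-V(0)$ and $G=G_\eta$. When $G(\xi_T)>0$, the *relative regret* of a final classifier is
$$\operatorname{Reg}(h)=\frac{V(\xi_T)-J_\eta(h)}{G(\xi_T)} .$$
Regret 1 forfeits the whole benefit of allowing a tolerance. Regret above 1 means that an exactly fair classifier does better.

## 4. Composable Fairness Measures

Call $N$ *composable* if $J_\eta(h^2)=V(\xi_2)$ for every instance, all $\xi_1>\xi_2>0$, and every choice of multipliers.

**Table 1.** The composable norms for two groups, up to scaling and relabeling of classes.

| | Classes | $N(d)$ | Description |
|---|---|---|---|
| (a) | $m\ge2$ | $\sum_y\lvert d_y\rvert$ | total variation |
| (b) | $m\ge3$ | $\sum_{y\ge2}\lvert d_y\rvert$ | one class omitted |
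| (c) | $m\ge3$ | $\lvert d_1-d_2\rvert+\sum_{y\ge3}\lvert d_y\rvert$ | two classes contrasted |
| (d) | $m=4$ | $\max_y\lvert d_y\rvert$ | maximum gap |
| (e) | $m=4$ | $\max\{\lvert d_1-d_3\rvert,\lvert d_2-d_4\rvert,\lvert d_1+d_3\rvert\}$ | transport on a 4-cycle |

**Theorem 4.1.** *The following are equivalent.*

1. *$N$ is composable.*
2. *Some label-free second stage is optimal for every instance and every pair of tolerances.*
3. *There are two groups and $N$ appears in Table 1.*

*When they hold, any number of stages is lossless.*

**Proof Sketch.** With two groups, the second stage moves disparity from classes with higher multipliers to classes with lower ones. For the listed norms, this keeps the first multiplier aligned with the new disparity.

Conversely, a released score can conceal an arbitrarily large first multiplier, relative to the rest of the objective. A lossless second stage must therefore preserve alignment. For two groups, this forces every exposed point $f$ of $C$ to satisfy $|f(S)|\in\{0,\max_{d\in C}d(S)\}$ for every set of classes $S$. A combinatorial argument and three further alignment tests leave only Table 1. With more groups, the analogous condition cannot hold. The complete proof is in Appendix B. $\square$

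**Corollary 4.2.** *The maximum gap is composable if and only if there are two groups and at most four classes. For two groups and $m\ne4$, total variation is, up to scaling, the only composable norm that treats all classes alike.*

Indeed, $\|d\|_\infty=\frac12\|d\|_1$ on $\mathbb R^m_0$ exactly when $m\le3$, and only (a) and (d) are invariant under relabeling.

## 5. The Price of Staging

The proofs for this section are in Appendix C.

### 5.1. Two Stages

**Theorem 5.1.** *Consider two groups and the maximum gap, and fix $r\in(0,1)$. The supremum of $\operatorname{Reg}(h^2)$ over all instances and all tolerances with $\xi_2=r\xi_1$ equals*
$$\pi_m(r)=\max_{k=1,\dots,\lfloor m/2\rfloor}\ \min\Big\{(k-1)\Big(\frac1r-1\Big),\ m-2k,\ 2\Big\}.$$
*Its maximum over $r$ is $0$ for $m\le4$, is $1$ for $m=5$, and is $2$ for $m\ge6$.*

The following discrete example shows the mechanism. It has ties, but its conclusion holds for every optimal second-stage classifier.

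**Example 5.2 (Worse than guessing).** Take $m=6$, $\tau=0$, and two equally likely groups. In group 1, $X=1$ with probability $1/2$, and $X=4,5,6$ with probability $1/6$ each. In group 2, $X$ is uniform on $\{2,3\}$. Thus $\sigma=\pm2$. Let $B(x)$ be the block, $\{1,2,3\}$ or $\{4,5,6\}$, containing $x$. For small $\epsilon>0$, set $\eta=s+\sigma\mu$, where
$$s(x)=\tfrac16\mathbf 1+\epsilon(\mathbf 1_{B(x)}-\tfrac12\mathbf 1)+\epsilon^2(\mathbf e_x-\tfrac16\mathbf 1),\qquad \mu=\tfrac1{12}(\mathbf e_1-\tfrac16\mathbf 1).$$
Every classifier has accuracy $\frac16+\frac1{12}D_1(h)+O(\epsilon)$. The argmax of $s$ has disparity $(\frac12,-\frac12,-\frac12,\frac16,\frac16,\frac16)$. Hence $\mu$ is a multiplier at $\xi_1=\frac12$, and it releases $s$.

At $\xi_2=\frac16$, it is feasible to keep every prediction in its block, with prediction laws $(0,\frac14,\frac14,\frac16,\frac16,\frac16)$ and $(\frac16,\frac5{12},\frac5{12},0,0,0)$. Any second-stage optimum therefore leaves its block with probability at most $\epsilon$. Its disparities on $\{1,2,3\}$ sum to at most $-\frac12+2\epsilon$, so $D_1\le-\frac16+2\epsilon$.

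Up to $O(\epsilon)$, direct calibration has accuracy $13/72$, random guessing has $12/72$, and staged calibration has $11/72$.

### 5.2. Many Stages

One might hope to avoid the loss by tightening the tolerance in more steps. In the worst case this increases it.

**Theorem 5.3.** *Let $T\ge2$. For every norm and any numbers of groups and classes, $\operatorname{Reg}(h^T)\le2^{T-1}$. The constant cannot be lowered, even for two groups and the maximum gap, as the number of classes grows.*

## 6. Methodology

The second stage does not know how large the first correction was. If it was negligible, $h^2$ is the right answer. If it was dominant, the right answer preserves the direction of $d^1$, for example by mixing $h^1$ with an exactly fair classifier. Algorithm 1 balances these two cases.

> **Algorithm 1. Hedged post-processing**
>
> **Input:** the score $s^1$, the law of $(X,A)$, and tolerances with ratio $r=\xi_2/\xi_1$.
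>
> 1. Compute $h^1=h_{s^1}$.
> 2. Compute $h^2$, which maximizes $J_{s^1}$ at tolerance $\xi_2$.
> 3. Compute $h^{\rm par}$, which maximizes $J_{s^1}$ at tolerance $0$.
>
> **Output:** $\displaystyle h^{\rm mix}=\frac{2r\,h^1+(1-r)\,h^2+2(1-r)\,h^{\rm par}}{3-r}$.

**Theorem 6.1.** *For every norm and any numbers of groups and classes, $h^{\rm mix}$ is $\xi_2$-feasible and*
$$\operatorname{Reg}(h^{\rm mix})\le\frac{2(1-r)}{3-r}<\frac23 .$$
*Conversely, consider two groups and the maximum gap. Let $n=\lfloor m/2\rfloor$ and $k=\lceil(1+r)n/2\rceil$. Over instances and tolerances with ratio $r$, every label-free second stage has worst-case expected regret at least*
$$\frac{2(n-k)}{2n-k}.$$
*The bounds coincide when $(1+r)n/2$ is an integer, and for every $r$ in the limit $m\to\infty$.*

For six classes and $r=1/3$, hedging lowers the worst regret from $2$ to $1/2$, and no label-free method does better. The proof is in Appendix D.

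## 7. Discussion

**Relation to previous work.** Zhang et al. (2026) attribute their ablation results to the different kinds of bias that the two phases address. Our results identify an obstruction that remains when both phases are exact. Both datasets in their ablation have five classes, so they fall outside the composable range. We do not claim that the worst case occurs on those datasets.

**What the first stage should disclose.** If $\mu^1$ is released, the second stage can recover $\eta=s^1+\mu^1\sigma$ and lose nothing. Labeled data can serve the same purpose. Theorem 4.1 says exactly when such extra information can always be dispensed with.

**Scope.** The results are population statements about DP. The necessity proof ranges over attribute-blind problems, so a narrower family of distributions may admit more composable norms. Our lower-bound constructions work at arbitrarily small tolerances, and their absolute accuracy loss does not shrink as the tolerances are scaled down.

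## 8. Conclusion

Whether a debiased model can be debiased further at no extra cost depends on how disparity is measured. We determined all norms for which it can, and gave sharp bounds on the loss otherwise. With two groups, total variation makes staging lossless for any number of classes. For an arbitrary norm, a hedged second stage always retains more than a third of the benefit of the tolerance.

## Appendix A. Useful Lemmas

### A.1. A Single Stage

*Proof of Lemma 3.2.* The function $F(\mu)=\max_hJ_{s-\mu\sigma}(h)$ is convex. It is bounded below, because constant classifiers have zero disparity. Assumption 3.1 and dominated convergence give $\nabla F(\mu)=-D(h_{s-\mu\sigma})$. Hence $F+\xi N^*$ has a minimizer, and its optimality condition is (2).

Given (2), every feasible $g$ satisfies
$$J_s(g)\le J_{s-\mu\sigma}(g)+\xi N^*(\mu)\le J_{s-\mu\sigma}(h)+\xi N^*(\mu)=J_s(h),$$
with equality only if $g=h$ almost surely. $\square$

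**Lemma A.1.** *Let $\mu$ be a multiplier for $(s,\xi')$, let $s'=s-\mu\sigma$, and let $0<\xi\le\xi'$. Then:*

1. $|G_s(\xi)-G_{s'}(\xi)|\le\xi N^*(\mu)$;
2. $J_s(h_{s'})-V(0)\ge G_{s'}(\xi)+\xi'N^*(\mu)$;
3. $\xi N^*(\mu)\le G_s(\xi)$.

*Proof.* Part 1 follows from (1). For part 2, (1) and (2) give $J_s(h_{s'})=J_{s'}(h_{s'})+\xi'N^*(\mu)$, and $J_{s'}(h_{s'})\ge V_{s'}(\xi)$. For part 3, mix $h_{s'}$, with weight $\xi/\xi'$, and an optimal exactly fair classifier. The mixture is $\xi$-feasible. Apply concavity, part 2, and $G_{s'}(\xi)\ge0$. $\square$

**Lemma A.2.** *With two groups, $d^1-d^2$ is a nonnegative combination of vectors $\mathbf e_i-\mathbf e_j$ with $\mu^2_i>\mu^2_j$.*

*Proof.* We use the Gumbel-max coupling. Let $g$ have independent standard Gumbel entries, independent of $X$. Let $I$ and $I'$ index the almost surely unique largest entries of $s^1(X)+\tau g$ and $s^2(X)+\tau g$. Their conditional laws are $h^1(X)$ and $h^2(X)$, so
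$$d^1-d^2=\mathbb E[\sigma(X)(\mathbf e_I-\mathbf e_{I'})].$$
If $I\ne I'$, adding the two strict maximality inequalities gives $\sigma(X)(\mu^2_I-\mu^2_{I'})>0$. Thus every nonzero value of the integrand is a positive multiple of a permitted vector. $\square$

### A.2. Constructing Instances

A *move* is a matrix $(\mathbf e_i-\mathbf e_j)u^\top$ with $i\ne j$ and $0\ne u\in\Sigma$. For two groups, moves are the nonzero multiples of the vectors $\mathbf e_i-\mathbf e_j$. Moves span $\mathcal V$.

Call $\varphi:\mathcal V\to\mathbb R$ *separable* if
$$\varphi(d)=\sum_{k=1}^Kw_k(\langle z_k,d\rangle),$$
where $(z_k)$ is dual to a basis $(v_k)$ of moves and each $w_k$ is concave and continuously differentiable. Call it *strictly separable* if each $w_k'$ is strictly decreasing. For two groups, the basis $\mathbf e_y-\mathbf e_{y+1}$ has dual functionals $d\mapsto d([y])$.

**Lemma A.3.** *Let $\varphi$ be strictly separable and let $\mathcal B\subset\mathcal V$ be bounded. There is $\gamma>0$ such that, for every small $\theta>0$, there are a law of $(X,A)$ with weights $\omega$ and a score $s$ with the following properties.*

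*For every $\nu\in\mathcal B$, the function $\eta=s+(\gamma/\theta)\nu\sigma$ defines an instance with $\tau=0$. With $\psi=\varphi+\langle\nu,\cdot\rangle$,*
$$\max\{J_\eta(h):D(h)=\theta d\}=\mathrm{const}+\gamma\psi(d)\qquad(d\in2C). \tag{3}$$
*Measure disparities and tolerances in units of $\theta$, and let $\xi_1\le1$. Then staged calibration satisfies $s^t=\eta-(\gamma/\theta)\Lambda^t\sigma$, where*
$$\Lambda^0=0,\qquad d^t\in\operatorname*{arg\,max}_{d\in\xi_tC}\{\psi(d)-\langle\Lambda^{t-1},d\rangle\},\qquad\Lambda^t=\nabla\psi(d^t). \tag{4}$$

*Proof.* Write $v_k=(\mathbf e_{i_k}-\mathbf e_{j_k})u_k^\top$, and choose $R>|\langle z_k,d\rangle|$ for all $k$ and all $d\in2C$. Define $b_y\in\Sigma$ by
$$\sum_y\mathbf e_yb_y^\top=-R\sum_k(\mathbf e_{i_k}+\mathbf e_{j_k})u_k^\top .$$
The feature $X$ records a type and two variables $U,\zeta$, independent given the type, with $U$ uniform on $[-R,R]$.

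- There are $K$ *flexible* types of mass $1/(2K)$ each. On type $k$, let $\zeta$ be uniform on the unit ball of $\{\zeta\in\mathbb R^m_0:\zeta_{i_k}=\zeta_{j_k}\}$. Set $\sigma=4KR\theta u_k$ and
$$s=\tfrac1{2m}\mathbf 1+\tfrac14(\mathbf e_{i_k}+\mathbf e_{j_k})+2KR\gamma\,w_k'(U)(\mathbf e_{i_k}-\mathbf e_{j_k})+\gamma\zeta .$$
- There are $m$ *fixed* types of mass $1/(2m)$ each. On type $y$, let $\zeta$ be uniform on the unit ball of $\mathbb R^m_0$. Set $\sigma=2m\theta b_y$ and $s=\frac1{2m}\mathbf 1+\frac12\mathbf e_y+\gamma\zeta$.

The definition of $b_y$ gives $\mathbb E\sigma=0$. For small $\theta$, the probabilities $\omega_a(1+\sigma_a(x))$ therefore define $A$ with the required weights. For small $\gamma$, independently of $\theta$, we have $\eta(x)\in\Delta_m$, and we draw $Y$ from $\eta(X)$. On each type, $\sigma$ is constant and every difference of two entries of $s$ is atomless. Thus Assumption 3.1 holds.

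Given $d\in2C$, put $t_k=\langle z_k,d\rangle$. Let $g_d$ predict $y$ on fixed type $y$. On flexible type $k$, let it predict $i_k$ if $U\le t_k$, and $j_k$ otherwise. Integration gives
$$D(g_d)=\theta\sum_kt_kv_k=\theta d,\qquad J_s(g_d)-J_s(g_0)=\gamma(\varphi(d)-\varphi(0)).$$

Now consider the score $s-(\gamma/\theta)\nabla\varphi(d)\sigma$. On flexible type $k$, its entry $i_k$ minus its entry $j_k$ is $4KR\gamma(w_k'(U)-w_k'(t_k))$. On every type, the labels that $g_d$ does not use trail by at least $\frac14-O(\gamma)$, uniformly in $d$ and $\theta$. For small $\gamma$, $g_d$ is therefore the argmax rule of this score. By (1), it is optimal among classifiers with disparity $\theta d$. This proves (3).

We prove (4) by induction. The formula for $d^t$ follows from (1) and (3). Write $\mu^1+\dots+\mu^t=(\gamma/\theta)\Lambda^t$. Since $h^t$ maximizes $J_{s^t}$ without constraints, $d^t$ maximizes $\psi-\langle\Lambda^t,\cdot\rangle$ on $2C$. It is an interior point, so $\Lambda^t=\nabla\psi(d^t)$. $\square$

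We use two consequences.

**(Perturbation.)** If $\varphi$ is separable, then $\varphi_\delta(d)=\varphi(d)-\delta\sum_k\langle z_k,d-d^\circ\rangle^2$ is strictly separable for any $d^\circ$ and $\delta>0$. If $d^\circ$ maximizes $\varphi$, it also maximizes $\varphi_\delta$. As $\delta\to0$, values and gradients converge uniformly on $2C$. Hence every limit point of the sequences (4) for $\varphi_\delta$ satisfies (4) for $\varphi$.

**(Hidden multiplier.)** Suppose that a strictly separable $\varphi$ has its global maximum at $d^\circ$, with $N(d^\circ)=\xi_1=1$. For every $\nu\in\mathcal B$ aligned with $d^\circ$, (4) gives $d^1=d^\circ$, $\Lambda^1=\nu$, and $s^1=s$. A label-free second stage cannot distinguish these instances. In each of them, $d^2$ maximizes $\varphi$ on $\xi_2C$.

## Appendix B. Proof of Theorem 4.1

Statement 1 implies statement 2, because computing $h^2$ uses no labels.

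### B.1. The Listed Norms Are Composable

It suffices to prove
$$\langle\mu^1,d^2\rangle=\xi_2N^*(\mu^1). \tag{5}$$
Indeed, (5) and (2) make $\mu^1+\mu^2$ a multiplier for $(\eta,\xi_2)$. Then $h^2$ is optimal, and induction handles further stages.

We may assume $\mu^1\ne0$. Then $N(d^1)=\xi_1>\xi_2$, so $\mu^2\ne0$ and $N(d^2)=\xi_2$.

**(Norms (a)–(d).)** Each is of the form $\|Ld\|_1$. For (d), use
$$\|d\|_\infty=\tfrac12\big(|d_1+d_2|+|d_1+d_3|+|d_1+d_4|\big)\qquad(d\in\mathbb R^4_0).$$
In all four cases, every vector $v=L(\mathbf e_i-\mathbf e_j)$ has either one nonzero entry or two of equal magnitude.

By the chain rule for subgradients, $\mu^t=N^*(\mu^t)L^\top\alpha^t$, where $\|\alpha^t\|_\infty\le1$ and $\alpha^t_k=\operatorname{sign}(Ld^t)_k$ whenever $(Ld^t)_k\ne0$.

Suppose $(Ld^2)_k>0$, so that $\alpha^2_k=1$. A vector $v$ as above with $v_k<0$ has $\langle\alpha^2,v\rangle\le0$. Lemma A.2 uses only vectors with $\langle\alpha^2,v\rangle>0$, so $(Ld^1)_k\ge(Ld^2)_k>0$. Negative entries are symmetric. Thus $\langle\alpha^1,Ld^2\rangle=\|Ld^2\|_1=\xi_2$, which is (5).

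**(Norm (e).)** Here $N(d)=\|Ld\|_\infty$ for the bijection $Ld=(d_1-d_3,\,d_2-d_4,\,d_1+d_3)$. Every $v=L(\mathbf e_i-\mathbf e_j)$ lies in $\{\pm1\}^3$ or on a coordinate axis. This property is preserved by signed permutations of the coordinates.

Put $x=Ld^1$, $y=Ld^2$, and $\mu^2=L^\top\alpha$. By (2), $y_k=\xi_2\operatorname{sign}\alpha_k$ whenever $\alpha_k\ne0$. By Lemma A.2, $x-y$ is a nonnegative combination of vectors $v$ with $\langle\alpha,v\rangle>0$.

We claim that $|x_k|=\xi_1$ implies $y_k=(\xi_2/\xi_1)x_k$. Otherwise, after a signed permutation, $x_1=\xi_1$, $y_1<\xi_2$, and $\alpha_2\ge\alpha_3\ge0$. Then $\alpha_1\le0$. A vector $v$ with $v_1>v_2$ is $(1,-1,\pm1)$ or a positive multiple of $\mathbf e_1$ or $-\mathbf e_2$. Each of these has $\langle\alpha,v\rangle\le0$. Hence
$$x_2-y_2\ge x_1-y_1>\xi_1-\xi_2 .$$
This gives $y_2<\xi_2$, so $\alpha_2=\alpha_3=0$. Every permitted $v$ now has $v_1<0$, contradicting $x_1>y_1$.

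The claim gives (5), since in these coordinates $\mu^1$ is supported where $|x_k|=\xi_1$.

### B.2. A Necessary Condition

Assume statement 2 for the rest of this appendix. A *flat* is a subspace spanned by moves.

**Lemma B.1.** *If $\mathcal F$ is a flat and $\nu$ is aligned with $d^\circ$, then some minimizer of $N$ on $d^\circ+\mathcal F$ is aligned with $\nu$.*

*Proof.* We may assume $N(d^\circ)=N^*(\nu)=1$. Let $r$ be the minimum. If $r=0$ or $r=1$, take $0$ or $d^\circ$, respectively.

Otherwise choose a basis of moves whose first $q$ elements span $\mathcal F$, and put $\varphi(d)=-\sum_{k>q}\langle z_k,d-d^\circ\rangle^2$. Let $d_\delta$ be the unique maximizer of $\varphi_\delta$ on $rC$.

For any $M>0$, apply Lemma A.3 to $\varphi_\delta$ with hidden multipliers $0$ and $M\nu$ and tolerances $1$ and $r$. The assumed second stage receives the same input in both instances and is optimal in both. Hence $d_\delta$ also maximizes $\varphi_\delta+M\langle\nu,\cdot\rangle$ on $rC$. Letting $M\to\infty$ gives $\langle\nu,d_\delta\rangle=r$.

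As $\delta\to0$, any limit point of $d_\delta$ maximizes $\varphi$ on $rC$, so it lies in $d^\circ+\mathcal F$. It is the required minimizer. $\square$

Suppose that $z^\perp$ is a flat, $z\neq0$, and $f$ is an exposed point of $C$. Then
$$|\langle z,f\rangle|\in\{0,N^*(z)\}. \tag{6}$$
To see this, let $\nu$ expose $f$. Only nonnegative multiples of $f$ are aligned with $\nu$. If $\langle z,f\rangle\ne0$, Lemma B.1 therefore shows that $f$ minimizes $N$ on $f+z^\perp$. That minimum is $|\langle z,f\rangle|/N^*(z)$, which must equal $1$.

We also use Straszewicz's theorem: a finite-dimensional compact convex set is the closed convex hull of its exposed points (Rockafellar, 1970, Section 18). In particular, the exposed points of $C$ span $\mathcal V$.

### B.3. Three or More Groups

Write $d=\sum_{y<m}(\mathbf e_y-\mathbf e_m)d_{y\cdot}$, where $d_{y\cdot}$ is row $y$. This shows that, for every nonzero $w\in\Sigma$, the kernel of $d\mapsto\langle w,d_{1\cdot}\rangle$ is a flat.

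If $|\mathcal A|\ge3$, then $\dim\Sigma\ge2$, so two exposed points have linearly independent first rows. Choose $w$ taking the values $1$ and $2$ on these rows. This contradicts (6).

### B.4. Two Groups

For a proper nonempty $S\subset[m]$, the subspace $\{d:d(S)=0\}$ is spanned by moves inside $S$ and inside its complement. With $c(S)=\max_{d\in C}d(S)>0$, condition (6) reads
$$|f(S)|\in\{0,c(S)\}. \tag{7}$$
Applying this to singletons shows that there are finitely many exposed points. So $C$ is a polytope, and (7) holds at all its vertices. Write $c_i=c(\{i\})$.

**(Linked classes.)** Call distinct classes $i,j$ *linked* if $f_if_j>0$ for some vertex $f$. Then $m\ge3$ and $c(\{i,j\})=c_i+c_j$. By (7), every vertex vanishes at both $i$ and $j$ or at neither. Some vertex has opposite signs there, since otherwise all vertices would satisfy $f_i/c_i=f_j/c_j$ and would not span. Applying (7) to that vertex gives $c_i=c_j$.

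No vertex has three entries $i,j,k$ of one sign. Such classes would be pairwise linked, with $c(\{i,j,k\})=3c_i$. A vertex with opposite signs at $i,j$ would then sum to $\pm c_i$ on this set, contradicting (7).

Thus every vertex has the form $t(\bar{\mathbf e}_P-\bar{\mathbf e}_Q)$, where $P,Q$ are disjoint sets of size one or two and $\bar{\mathbf e}_P=\mathbf 1_P/|P|$.

**(The maximum gap.)** Suppose some vertex has opposite signs on a linked pair and also has a third nonzero entry. Its positive and negative entries have equal magnitude, so $|P|=|Q|=2$. These four classes are connected by links. Every vertex therefore vanishes on all four or is supported on exactly these four. In either case it sums to zero on them, so spanning forces $m=4$.

Up to a common scale, all vertices are now zero-sum sign vectors. All three antipodal pairs are needed to span. This is norm (d).

**(A graph on blocks.)** In the remaining case, the only vertices that differ on a linked pair $\{i,j\}$ are $\pm c_i(\mathbf e_i-\mathbf e_j)$. Call these *internal*. Linked pairs are disjoint, because such a vertex would vanish at any other class linked to $i$ or $j$.

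Partition the classes into *blocks*: the linked pairs and the remaining singletons. Every non-internal vertex is $t(\bar{\mathbf e}_P-\bar{\mathbf e}_Q)$ for two blocks, with $t=c(P)=c(Q)$. Join such blocks by an edge. The resulting graph $\Gamma$ is connected, because the vertices span. After scaling, all values of $t$ are therefore $1$, and internal vertices are $\pm\frac12(\mathbf e_i-\mathbf e_j)$.

Every linked pair $\{i,j\}$ must be an endpoint of every edge $PQ$. Otherwise two vertices would have sums $1$ and $\frac12$ on $P\cup\{i\}$. If there is exactly one linked pair, $\Gamma$ is a star centered at it, and this gives norm (c).

If there is more than one linked pair, there are exactly two blocks. Then $N$ is the $\ell_1$ norm in the basis
$$f^0=\tfrac12(1,1,-1,-1),\qquad f^1=\tfrac12(1,-1,0,0),\qquad f^2=\tfrac12(0,0,1,-1).$$
The vector $f^0+f^1-t(\mathbf e_1-\mathbf e_3)$ has norm $2|1-t|+|t|$, so the unique minimizer on this line is $f^2$. The functional with values $1,1,0$ on the basis is aligned with $f^0+f^1$ but not with $f^2$. This contradicts Lemma B.1.

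**(No linked pairs.)** Now $\Gamma$ is a graph on the classes, and $C$ is the convex hull of the vectors $\pm(\mathbf e_i-\mathbf e_j)$ over its edges. Hence $N^*(\nu)=\max_{ij\in\Gamma}|\nu_i-\nu_j|$ and $N(d)\ge\frac12\|d\|_1$.

First, classes $i,k$ at distance two have the same neighbors. Suppose instead that $l$ is adjacent to $k$ but not to $i$. Consider the line $t\mathbf e_i+(1-t)\mathbf e_l-\mathbf e_k$. Testing against $\operatorname{dist}(\cdot,k)$ and $\mathbf e_l$ shows that its norm is at least $1+|t|$. The unique minimizer is therefore $\mathbf e_l-\mathbf e_k$. The functional $-\operatorname{dist}(\cdot,i)$ is aligned with $\mathbf e_i-\mathbf e_k$ but is nonpositive at this minimizer, contradicting Lemma B.1.

It follows that $\Gamma$ has diameter at most two and that nonadjacent classes have equal neighborhoods. So $\Gamma$ is complete multipartite. A complete graph gives (a), a star gives (b), and a 4-cycle gives (e).

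Suppose $\Gamma$ is none of these. Take distinct $i,i'$ in a largest part $P$. We can choose distinct $j,j'\notin P$ and a neighbor $l\notin\{i,i'\}$ of $j'$:

- With at least three parts, take $j,j'$ in different parts and $l=j$.
- With two parts, $|P|\ge3$, so take $l\in P\setminus\{i,i'\}$.

The functional $\nu=\mathbf e_i-\mathbf e_{i'}$ has dual norm $1$. It is aligned with $d=\mathbf e_i-\mathbf e_j+\mathbf e_{j'}-\mathbf e_{i'}$, since $N(d)\le2=\langle\nu,d\rangle$. Let $\mathcal F$ be spanned by $\mathbf e_i-\mathbf e_{i'}$ and $\mathbf e_j-\mathbf e_l$. The points of $d+\mathcal F$ are
$$t(\mathbf e_i-\mathbf e_{i'})+\mathbf e_{j'}-t'\mathbf e_j-(1-t')\mathbf e_l .$$
Their norm is at least $1+|t|$, and it equals $1$ at $t=t'=0$. Every minimizer thus has $t=0$, where $\nu$ vanishes. This contradicts Lemma B.1 and completes the classification. $\square$

## Appendix C. Proofs for Section 5

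### C.1. Proof of Theorem 5.1

**(Upper bound.)** Add a constant to each $\mu^t$ so that $N^*(\mu^t)=\|\mu^t\|_1$. Then (2) gives $d^t_y=\xi_t\operatorname{sign}\mu^t_y$ whenever $\mu^t_y\ne0$. By (1) and part 1 of Lemma A.1,
$$V(\xi_2)-J_\eta(h^2)\le\xi_2N^*(\mu^1)-\langle\mu^1,d^2\rangle=\sum_y|\mu^1_y|\big(\xi_2-d^2_y\operatorname{sign}\mu^1_y\big).$$
By part 3 of that lemma, it suffices to bound each parenthesis with $\mu^1_y\neq0$ by $\pi_m(r)\xi_2$.

By symmetry, assume $\mu^1_y>0$, so $d^1_y=\xi_1$. Put $g=\xi_2-d^2_y$, and assume $g>0$. Then $\mu^2_y\le0$. Let $Q=\{j:\mu^2_j<\mu^2_y\}$, $k=|Q|$, and $S=Q\cup\{y\}$. We have $d^2_j=-\xi_2$ on $Q$, so
$$d^2(S)=(1-k)\xi_2-g .$$
If $i\in S$ and $\mu^2_i>\mu^2_j$, then $j\in S$. Lemma A.2 therefore gives $d^2(S)\ge d^1(S)\ge(1-k)\xi_1$. Since $d^2$ sums to zero, we also have $d^2(S)\ge-(m-k-1)\xi_2$. Together with $d^2_y\ge-\xi_2$, these yield
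$$g\le\min\{(k-1)(\xi_1-\xi_2),\ (m-2k)\xi_2,\ 2\xi_2\}.$$
As $g>0$, we have $2\le k<m/2$. Thus $g\le\pi_m(r)\xi_2$.

**(Lower bound.)** Assume $\pi_m(r)>0$, and let $k$ attain it. Put $S=[k+1]$. Let $d^\circ$ equal $1$ at class 1, $-1$ on the rest of $S$, and $(k-1)/(m-k-1)$ outside $S$. Then $\|d^\circ\|_\infty=1$.

Use $\varphi(d)=-(d(S)+k-1)^2$, the hidden multiplier $M\mathbf e_1$, and tolerances $1,r$. Every maximizer of $\varphi$ on $rC$ satisfies
$$d(S)=-\min\{k-1,\ (k+1)r,\ (m-k-1)r\}.$$
Since $d_1\le d(S)+kr$, it satisfies $r-d_1\ge r\pi_m(r)$.

Apply Lemma A.3 to $\varphi_\delta$ and let $\delta\to0$. In units of $\gamma$, the loss is at least $Mr\pi_m(r)-O(1)$, while $G=Mr+O(1)$. The implied constants do not depend on $M$. Letting $M\to\infty$ finishes the proof. $\square$

### C.2. Proof of Theorem 5.3

**(Upper bound.)** Put $G_t=G_{s^t}(\xi_T)$ and $b_t=\xi_TN^*(\mu^t)$. Lemma A.1 gives $b_t\le G_{t-1}$ and $G_t\le G_{t-1}+b_t$. Hence $b_t\le2^{t-1}G_0$. By (1),
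$$J_\eta(h^T)\ge V_{s^{T-1}}(\xi_T)-\sum_{t<T}b_t\ge V(0)-(2^{T-1}-1)G_0 .$$
This is the claimed bound.

**(Construction.)** Fix an integer $q\ge1$ and slopes $1=\ell_0>\ell_1>\dots>\ell_T>2/3$. Put
$$S_t=[2^tq+1]\quad(0\le t<T),\qquad m=2|S_{T-1}|,\qquad\xi_t=(2m)^{-t}.$$
Let $a_t=-\xi_t/2$ for $1\le t<T-1$, and let $a_{T-1}=0$. For $1\le t<T$, choose a concave, continuously differentiable $w_t$ such that:

- $w_t'=\ell_t$ on $(-\infty,-\xi_t]$;
- $w_t'$ is strictly decreasing on $[-\xi_t,a_t]$;
- $w_t=0$ on $[a_t,\infty)$.

With $x_*=|S_{T-1}|\xi_T<\xi_{T-1}$, also require $w_{T-1}(-x_*)\le-\ell_Tx_*$. This is possible by keeping $w'_{T-1}$ close to $\ell_{T-1}$ except very near zero. The function
$$\varphi(d)=-d(S_0)+\sum_{t=1}^{T-1}w_t(d(S_t))$$
is separable. By the perturbation argument, it suffices to analyze every sequence satisfying (4) with $\psi=\varphi$.

**(The first $T-1$ stages.)** We claim that $\Lambda^t=\ell_t\mathbf 1_{S_t}-\mathbf 1_{S_0}$ for $t<T$. This holds at $t=0$. Given the claim at $t-1$, stage $t$ maximizes
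$$-\ell_{t-1}d(S_{t-1})+\sum_jw_j(d(S_j))\quad\text{on }\xi_tC.$$
The terms with $j<t$ vanish, together with their derivatives, because $m\xi_t\le\xi_j/2$. Those with $j>t$ are nonpositive. Write $x=d(S_{t-1})$. Since $|S_t\setminus S_{t-1}|=|S_{t-1}|-1$, the objective is at most
$$-\ell_{t-1}x+w_t\big(x+(|S_{t-1}|-1)\xi_t\big).$$
This expression is strictly decreasing in $x$, so it is largest at $x=-|S_{t-1}|\xi_t$. That value is attained by the vector equal to $-\xi_t$ on $S_{t-1}$, to $\xi_t$ on the next $|S_{t-1}|$ classes, and to zero elsewhere.

Every maximizer consequently has $d(S_t)=-\xi_t$ and $w_j(d(S_j))=0$ for $j>t$. Its gradient is $\ell_t\mathbf 1_{S_t}-\mathbf 1_{S_0}$, as claimed.

**(The last stage.)** Stage $T$ maximizes $w_{T-1}(x)-\ell_{T-1}x$, where $x=d(S_{T-1})\in[-x_*,x_*]$. This function is strictly decreasing, so $d^T=-\xi_T$ throughout $S_{T-1}$. Therefore
$$\varphi(d^T)\le\big(|S_0|-\ell_T|S_{T-1}|\big)\xi_T<0 .$$
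On the other hand, $\varphi(0)=0$ and $0<\max_{\xi_TC}\varphi\le|S_0|\xi_T$. For positivity, evaluate $\varphi$ at $\xi_T(\mathbf e_y-\mathbf e_1)$ with $y\in S_1\setminus S_0$. The relative regret is thus
$$1-\frac{\varphi(d^T)}{\max_{\xi_TC}\varphi}\ \ge\ \ell_T\,\frac{2^{T-1}q+1}{q+1}.$$
Let $\ell_T\to1$ and $q\to\infty$. $\square$

## Appendix D. Proof of Theorem 6.1

**(Feasibility.)** The triangle inequality gives
$$N(D(h^{\rm mix}))\le\frac{2r\xi_1+(1-r)\xi_2}{3-r}=\xi_2 .$$

**(Upper bound.)** Put $g=G_{s^1}(\xi_2)$ and $b=\xi_2N^*(\mu^1)$. By (1) and Lemma A.1, we have $G(\xi_2)\le g+b$ and
$$J_\eta(h^1)-V(0)\ge g+\frac br,\qquad J_\eta(h^2)-V(0)\ge g-b,\qquad J_\eta(h^{\rm par})=V(0).$$
Concavity now gives
$$J_\eta(h^{\rm mix})-V(0)\ge\frac{2r(g+b/r)+(1-r)(g-b)}{3-r}=\frac{1+r}{3-r}(g+b)\ge\frac{1+r}{3-r}G(\xi_2).$$
This is the stated regret bound.

**(Lower bound.)** If $k=n$, the bound is zero. Otherwise put $S=[n]$ and $P=[n-k]$, and define
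$$d^\circ_y=\begin{cases}1,&y\in P,\\-(rn+n-k)/k,&y\in S\setminus P,\\ rn/(m-n),&y\notin S.\end{cases}$$
The choice of $k$ gives $\|d^\circ\|_\infty=1$, and $d^\circ(S)=-rn$.

Let $\varphi(d)=-\sqrt{(d(S)+rn)^2+\delta^2}$. Apply Lemma A.3 to its perturbation $\varphi_\delta$ about $d^\circ$, with tolerances $1,r$ and hidden multipliers $0$ and $M\mathbf 1_P$. As $\delta\to0$, we have $\varphi_\delta(d)-\varphi_\delta(0)\to-d(S)$ uniformly on $rC$.

A label-free second stage has the same output distribution in both instances. Replace its output by the average classifier, which has the same expected accuracy. Let $d\in rC$ be its disparity, and put $t=d(P)/(r(n-k))$. By (3), the fraction of $G$ that it retains is bounded as follows.

- With multiplier $M\mathbf 1_P$, the fraction is at most $t+O(1/M)$.
- With multiplier $0$, we have $G=\gamma(rn+o(1))$ and $-d(S)\le r(k-(n-k)t)$. The fraction is at most $(k-(n-k)t)/n+o(1)$.

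For every $t$,
$$\min\Big\{t,\ \frac{k-(n-k)t}{n}\Big\}\le\frac{k}{2n-k}.$$
Letting $\delta\to0$ and $M\to\infty$ shows that the worst-case expected regret is at least $2(n-k)/(2n-k)$. Substituting $k/n=(1+r)/2$ gives $2(1-r)/(3-r)$, which proves the last assertion. $\square$
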